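# Data-Independent Pruning with Backward Error via Coresets of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-independent pruning replaces a layer of neurons by a small weighted subset that is accurate on every input. Mussay et al. showed that for ReLU neurons an additive error is attainable and a multiplicative error is not. The additive error scales with the weights of the entire layer, so it says little about inputs on which the output is small.

We determine the cost of a guarantee that lies between these two: the pruned output at $x$ must equal the original output at some $x'$ with $\|x'-x\|\le\gamma\|x\|$. For positive sums of ReLU neurons on $\mathbb R^d$, the optimal coreset size is $(\Theta(1)/\gamma)^{d/2}$. No bound is assumed on the weights, the inputs or the number of neurons. The upper bound extends to arbitrary sums of convex functions, and the lower bound to arbitrary data structures. The same geometry determines the exponent of the norm bound in multiplicative coresets for sigmoid, softplus and soft-clipping neurons.

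**Index Terms:** Structured Pruning; Coreset; Backward Error; Lower Bounds

## I. Introduction

Trained networks are often reduced by deleting whole neurons and reweighting the others. If the reduced network may meet unusual or adversarial inputs, its guarantee should hold for all inputs. Mussay, Feldman, Zhou, Braverman and Osadchy [1] formulated this as a coreset problem. The linear part of a neuron is

$$F(x)=\sum_{p\in P}w(p)\,\phi(p^Tx),$$

and we seek a sum $\tilde F$ over a small reweighted subset of $P$. For ReLU and positive weights, the error can be measured in three ways:

- *Multiplicative:* $|\tilde F(x)-F(x)|\le\gamma F(x)$. In the worst case no neuron can be removed [1, Theorem 6].
- *Additive:* $|\tilde F(x)-F(x)|\le\gamma\|x\|\sum_p w(p)\|p\|$. Sampling gives guarantees of this type [1, Theorem 7], but each input pays for all the neurons, including the inactive ones.
- *Backward:* $\tilde F(x)=F(x')$ for some $x'$ with $\|x'-x\|\le\gamma\|x\|$.

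Since $F$ is positively homogeneous, the multiplicative guarantee is exactly the backward guarantee with $x'$ restricted to multiples of $x$. The backward guarantee in turn implies the additive one. It also has a direct meaning for robustness. If the comparison of $F(x)$ with a threshold survives every perturbation of relative size $\gamma$, then it survives pruning, however small the threshold is.

We ask whether the impossibility in [1] persists when $x'$ may move in any direction, and if not, how many neurons are needed.

**Optimal size:** For absolute constants $c_1,c_2>0$, a coreset of $(c_2/\gamma)^{d/2}$ neurons always exists, and $(c_1/\gamma)^{d/2}$ may be necessary (Theorem 7). With biases and inputs in the unit ball, the exponent is $(d+1)/2$.

**The role of convexity:** The upper bound holds for every positive sum of convex functions. It fails already in the plane for negative weights and for saturating activations (Theorem 8).

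**Entire networks:** A ReLU network with non-negative weights above its first layer can be pruned with backward error $\gamma$, to widths that are independent of its original widths and weights. General ReLU networks satisfy a version with two perturbed inputs (Corollary 9).

**Multiplicative coresets:** Sigmoid, softplus and soft-clipping are strictly positive, so [1, Theorem 6] does not cover them. For neurons with biases and norms at most $R$, the optimal size at constant multiplicative error is of order $R^{(d+1)/2}$, up to one logarithm (Theorem 10).

## II. Related Work

### A. Additive vs. Multiplicative Error

In fixed dimension, the additive problem is that of approximating zonoids. Its optimal size is of order $\gamma^{-2(d-1)/(d+2)}$ [2]–[4], and the lower bound extends to data structures [5].

Known multiplicative coresets require further assumptions. One line of work assumes that a complexity parameter $\mu$ is bounded [6], and obtains size $\tilde O(\mu d/\varepsilon^2)$ for ReLU [7]. This parameter is infinite on the hard instance of [1]. Another adds a regularizer to $F$ [8], and nearly tight dimension-free sampling bounds are now known in that setting [9]. We make neither assumption.

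### B. Forward vs. Backward Error

Attributing an error to a perturbation of the input is standard in numerical analysis [10]. Approximate range searching makes a related relaxation at the boundary of a query [11]. We know of no earlier bounds on coreset size for the backward guarantee above.

### C. Coresets and Convex Approximation

A convex body in the unit ball can be approximated within distance $\gamma$ using $O_d(\gamma^{-(d-1)/2})$ facets or vertices [12], [13]. Successive layers can be handled by peeling, at this cost per layer [14]. We need all level sets of a convex function at once, and show that together they cost only a further factor $1/\gamma$.

Our volume argument adapts the outer parallel body method of [12], [13]. The sequences that it counts are the convexly separated sequences of [15]. Carathéodory's theorem is an established tool for exact coresets [16], and sensitivity sampling is due to [17].

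### D. Coreset-based Model Compression

The method of [18] measures importance on samples from a data distribution. Tukan et al. [19] relax the norm assumptions of [1] through convex geometry, at the price of a complexity measure of the weights. Our construction also fits finitely many inputs. These are computed from the network alone, and they certify the error everywhere.

## III. Method

Section III-A gives the definitions, and Section III-B describes the construction. Section III-C proves the matching bounds. Sections III-D and III-E treat entire networks and multiplicative error.

### A. Background

We write $\mathbb B_r(x)$ for a closed Euclidean ball and $\mathbb B=\mathbb B_1(0)$. The letter $c$ denotes an absolute constant that may change between occurrences. The notations $O_d$ and $\Omega_d$ hide dependence on $d$ and on the activation.

**Definition 1 (Coreset).** A *weighted set* $(P,w)$ is a finite set of neurons with weights $w(p)>0$, where neuron $p$ computes a function $f_p:\mathbb R^d\to\mathbb R$. Its *output* is $F=\sum_p w(p)f_p$. A *coreset* is a weighted set $(C,u)$ with $C\subseteq P$, and its output is denoted by $\tilde F$. It is *$\varepsilon$-multiplicative* if $|\tilde F-F|\le\varepsilon F$ on $\mathbb B$.

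A neuron with activation $\phi$ computes $f_p(x)=\phi(a_p^Tx+b_p)$.

**Definition 2 (Backward guarantee).** A function $G$ is a *$\gamma$-backward approximation* of $F$ if for every $x\in\mathbb B$ there is $x'\in\mathbb B_\gamma(x)$ with $G(x)=F(x')$. It is a *relative* $\gamma$-backward approximation if for every $x\in\mathbb R^d$ there is $x'\in\mathbb B_{\gamma\|x\|}(x)$ with $G(x)=F(x')$. A coreset has one of these properties if its output does.

We use three facts from convex analysis [20]. All convex functions are finite on $\mathbb R^d$.

- **(F1)** A non-negative combination of vectors in $\mathbb R^M$ is a non-negative combination of at most $M$ of them.
- **(F2)** If the $f_p$ are convex, the subgradients of $\sum_p w(p)f_p$ at $z$ are exactly the sums $\sum_p w(p)g_p$ with $g_p\in\partial f_p(z)$.
- **(F3)** If $z$ minimizes a convex function $F$ over a convex set $K$, then some $g\in\partial F(z)$ satisfies $g^T(x-z)\ge0$ for all $x\in K$.

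| Activation | $\gamma$-backward, no norm bound | $\frac12$-multiplicative, $\lVert a_p\rVert\le R$ |
|---|---|---|
| ReLU | $\Theta(\gamma^{-(d+1)/2})$ | unbounded [1] |
| softplus | $\Theta(\gamma^{-(d+1)/2})$ | $\Theta(R^{(d+1)/2})$ |
| $e^{-t}$ | $O(\gamma^{-(d+1)/2})$ | $O(R^{(d+1)/2})$ |
| sigmoid, soft-clipping | unbounded | $R^{(d+1)/2}$, up to $O(\log R)$ |
| binary | unbounded | unbounded [1] |

*Table I: Worst-case coreset sizes for the activations considered in [1], with biases, in fixed dimension $d\ge3$.*

### B. Backward-Error Coreset for Neural Pruning

A convex function is bounded from above by its values at surrounding points, and from below by its tangent planes. Algorithm 1 selects a few points and tangents of $F$. Algorithm 2 then finds a coreset that reproduces them exactly.

The order of selection removes the dependence on the weights. Points are selected from low values to high, and tangents from high values to low. An earlier selection therefore always has a suitable value for a later candidate, and whether it serves that candidate depends only on position.

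Fix a $\frac12$-net $V$ of the unit sphere with $|V|\le5^d$. Every unit vector has inner product at least $7/8$ with some $v\in V$, so $\operatorname{conv}V\supseteq\frac23\mathbb B$.

**Algorithm 1: Certificate$(F,\gamma)$**

*Input:* A convex function $F$ and $\gamma\in(0,1]$.
*Output:* A set $T$ of points and a set $H$ of affine functions.

1. Let $r=\gamma/4$, and let $Y\subseteq\mathbb B$ be a finite $r$-net of $\mathbb B$.
2. For $y\in Y$, let $U(y)=\max_{v\in V}F(y+3rv)$.
3. Scan $Y$ in non-decreasing order of $U$. Select the first point, and every point at distance more than $r$ from the convex hull of those already selected. For each selected $y$, add $y+3rV$ to $T$.
4. For $y\in Y$, let $z_y$ minimize $F$ over $\mathbb B_{3r}(y)$, and let $g_y$ be given by (F3). Put $\nu_y=g_y/\|g_y\|$, or any unit vector if $g_y=0$.
5. Scan $Y$ afresh in non-increasing order of $F(z_y)$. Select $y$ unless some $y'$ selected earlier in this scan satisfies $\nu_{y'}^T(y'-y)<r$. For each selected $y$, add $h_y(x)=F(z_y)+g_y^T(x-z_y)$ to $H$.

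**Algorithm 2: Backward Coreset$(P,w,\gamma)$**

*Input:* A weighted set of convex neurons with output $F$, and $\gamma\in(0,1]$.
*Output:* A coreset $(C,u)$.

1. Let $(T,H)=$ Certificate$(F,\gamma)$.
2. For each $h_y\in H$, use (F2) to write $g_y=\sum_p w(p)g_{p,y}$ with $g_{p,y}\in\partial f_p(z_y)$.
3. Let the vector $\psi_p$ list $f_p(t)$ for all $t\in T$, and $(f_p(z_y),g_{p,y})$ for all $h_y\in H$.
4. Use (F1) to return $(C,u)$ with $\sum_{p\in C}u(p)\psi_p=\sum_{p\in P}w(p)\psi_p$.

### C. Main Theoretical Results

We begin with the lower bound. The example of [1] places neurons in convex position, so that each is active alone on some input. We stack about $1/\gamma$ such configurations and give them geometrically growing weights, a familiar device in coreset lower bounds.

Fix an integer $k\ge1$. Let $\Gamma$ be a maximal set with pairwise distances at least $1$ in the ball of radius $k$ around the origin of $\mathbb R^{d-1}$. Comparing volumes gives $|\Gamma|\ge k^{d-1}$. Let $P=\Gamma\times\{1,\dots,k^2\}$, so that $n=|P|\ge k^{d+1}$. For $p=(q,j)$, call $j$ the *level* of $p$ and define

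$$x_p=\Big(\frac q{2k},\ \frac{j-\|q\|^2}{2k^2}\Big)\in\mathbb B,\qquad \ell_p(\xi,\zeta)=4k\,q^T\xi+2k^2\zeta-\|q\|^2-j.$$

Then $\|\nabla\ell_p\|\le5k^2$, and for $p'=(q',j')$,

$$\ell_{p'}(x_p)=j-j'-\|q-q'\|^2.\tag{1}$$

The lower bound survives any additional multiplicative slack $\Lambda\ge1$. Say that $G$ *tracks* $F$ if every $x\in\mathbb B$ has an $x'\in\mathbb B_\gamma(x)$ with $F(x')/\Lambda\le G(x)\le\Lambda F(x')$.

**Theorem 3 (Lower bound).** *Let $d\ge1$, $0<\gamma\le1/20$ and $\Lambda\ge1$. There is a weighted set $(P,w)$ of $n\ge(80\gamma)^{-(d+1)/2}$ ReLU neurons with the following properties.*

*(a) If a real combination $\sum_p u(p)f_p$ tracks $F$, then $u(p)\ne0$ for every $p$.*

*(b) There are thresholds $\theta_p$ such that, for every $S\subseteq P$ and every $G$ that tracks $F_S=\sum_{p\in S}w(p)f_p$, we have $S=\{p: G(x_p)>\theta_p\}$.*

*Proof.* Take $k=\lfloor(20\gamma)^{-1/2}\rfloor\ge(80\gamma)^{-1/2}$ and $K=32\Lambda^2nk^2$. Let $f_p=\operatorname{ReLU}(\ell_p+\frac12)$ and $w(q,j)=K^j$.

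Fix $p$ of level $j$. On $\mathbb B_\gamma(x_p)$, each $\ell_{p'}$ differs from (1) by at most $5k^2\gamma\le1/4$. Hence, on this ball:

- $f_p$ lies in $[1/4,3/4]$.
- Every other neuron of level at least $j$ vanishes, since (1) is at most $-1$.
- Every neuron of lower level is at most $k^2$. Their weighted sum is therefore at most $nk^2K^{j-1}=K^j/(32\Lambda^2)$.

If $G$ tracks $F_S$, it follows that $G(x_p)\ge K^j/(4\Lambda)$ when $p\in S$, and $G(x_p)\le K^j/(32\Lambda)$ otherwise. This proves (b) with $\theta_p=K^j/(8\Lambda)$.

For (a), let $G=\sum_p u(p)f_p$. We show by induction on the level that $0<u(p)\le4\Lambda w(p)$. We have $G(x_p)=u(p)/2+E$, where $E$ comes from the lower levels. By induction,

$$|E|\le4\Lambda\cdot\frac{K^j}{32\Lambda^2}=\frac{K^j}{8\Lambda}.$$

Since $F\in[K^j/4,K^j]$ on the ball, $G(x_p)\in[K^j/(4\Lambda),\Lambda K^j]$. Thus $0<u(p)/2\le2\Lambda K^j$. ∎

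By (b), any data structure with this guarantee needs $\Omega(n)$ bits, and any class of models that contains an approximation of every $F_S$ has pseudo-dimension at least $n$. A ReLU architecture with $W$ parameters and $L$ layers has pseudo-dimension $O(WL\log W)$ [21]. So a prescribed target architecture needs $WL\log W=\Omega(n)$, even if it is trained from scratch.

The exponential dependence on $d$ does not require large weights. The same proof applies to the first level alone, which consists of at least $k^{d-1}$ equally weighted neurons.

Both of our upper bounds rest on the next lemma. Put

$$N(r)=d\,2^{d+1}r^{-(d+1)/2}.$$

**Lemma 4.** *Let $0<r\le1$. For $i$ in a finite set $I$, let $y_i\in\mathbb B$, let $\nu_i$ be a unit vector, and let $s_i\ge0$. Then there is $J\subseteq I$ such that*

$$\sum_{i\in J}s_i\ge\frac1{N(r)}\sum_{i\in I}s_i\qquad\text{and}\qquad\nu_i^T(y_i-y_j)<r\quad\text{for all }i,j\in J.$$

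*Proof.* Consider the caps

$$K_i=\{z\in\mathbb B_1(y_i):\nu_i^T(z-y_i)>1-r\}\subseteq2\mathbb B.$$

Each contains the interior of a cone of height $r$ and base radius $\sqrt r$. Let $\kappa_d$ be the volume of $\mathbb B$, so that $\kappa_d\le2\kappa_{d-1}$. The fraction of $2\mathbb B$ occupied by $K_i$ is at least

$$\frac{\kappa_{d-1}r^{(d+1)/2}}{d\,2^d\kappa_d}\ge\frac1{N(r)}.$$

By averaging, there is a point $z$ for which $J=\{i:z\in K_i\}$ has the required weight. For $i,j\in J$,

$$\nu_i^T(y_i-y_j)=\nu_i^T(z-y_j)-\nu_i^T(z-y_i)<1-(1-r)=r.\qquad∎$$

**Theorem 5 (Certificate).** *The output of Algorithm 1 satisfies $|T|\le5^dN(\gamma/4)$ and $|H|\le N(\gamma/4)$. Let $G$ be any convex function such that $G\le F$ on $T$ and $G\ge h$ on $\mathbb R^d$ for all $h\in H$. Then $G$ is a $\gamma$-backward approximation of $F$.*

*Proof.* **Bound on the size:** Every point $y$ selected in Step 3 is separated from the convex hull of the earlier selections. That is, some unit vector $\nu$ satisfies $\nu^T(y-y')>r$ for all earlier selected $y'$. Apply Lemma 4 to the selected points with these vectors and $s_i=1$. The set $J$ cannot contain two points, so at most $N(r)$ points were selected.

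In Step 5, if $y'$ is selected before $y$, then $\nu_{y'}^T(y'-y)\ge r$. The same argument applies.

Now fix $x\in\mathbb B$, and choose $y\in Y$ with $\|x-y\|\le r$.

**Upper bound on $G(x)$:** Let $S$ be the set of points selected in Step 3 up to and including the turn of $y$. Then $y$ is within distance $r$ of $\operatorname{conv}S$, so

$$x\in\operatorname{conv}S+2r\mathbb B\subseteq\operatorname{conv}(S+3rV).$$

Since $S+3rV\subseteq T$ and $G$ is convex, $G(x)\le\max_{y'\in S}U(y')\le U(y)$.

**Lower bound on $G(x)$:** Some $y'$ selected in Step 5, possibly $y$ itself, satisfies $F(z_{y'})\ge F(z_y)$ and $\nu_{y'}^T(y'-y)<r$. Hence $\nu_{y'}^T(y'-x)<2r$, and

$$g_{y'}^Tx\ge g_{y'}^T(y'-3r\nu_{y'})\ge g_{y'}^Tz_{y'},$$

where the last inequality is (F3). Therefore $G(x)\ge h_{y'}(x)\ge F(z_{y'})\ge F(z_y)$.

**Combining the bounds:** Both $F(z_y)$ and $U(y)$ are values of $F$ on $\mathbb B_{3r}(y)\subseteq\mathbb B_\gamma(x)$. Since $F$ is continuous, it also takes the intermediate value $G(x)$ on that ball. ∎

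**Corollary 6 (Coreset for convex neurons).** *For any weighted set of convex functions and any $\gamma\in(0,1]$, Algorithm 2 returns a $\gamma$-backward coreset of size at most $(c/\gamma)^{(d+1)/2}$.*

*Proof.* The vectors $\psi_p$ have at most $(5^d+d+1)N(\gamma/4)\le(c/\gamma)^{(d+1)/2}$ coordinates, which bounds $|C|$. The function $\tilde F$ is convex and equals $F$ on $T$. For $h_y\in H$, we have $\tilde F(z_y)=F(z_y)$ and

$$g_y=\sum_{p\in C}u(p)g_{p,y}\in\partial\tilde F(z_y).$$

Thus $\tilde F\ge h_y$, and Theorem 5 applies. ∎

We return to neurons without biases, as in [1]. Here the guarantee covers all of $\mathbb R^d$.

**Theorem 7 (Optimal size).** *Let $d\ge2$ and $0<\gamma\le1/80$. Let $m$ be the least integer such that every weighted set of neurons $\operatorname{ReLU}(p^Tx)$ on $\mathbb R^d$ has a relative $\gamma$-backward coreset of size at most $m$. Then*

$$(320\gamma)^{-d/2}\le m\le(c/\gamma)^{d/2}.$$

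*Proof.* For $v\in V$, restrict the neurons to the hyperplane $v+v^\perp$, identified with $\mathbb R^{d-1}$ with origin $v$. Form the vectors $\psi_p$ of Algorithm 2 for this restriction. Concatenate them over all $v\in V$ and apply (F1) once. The resulting coreset has size at most $5^d(c/\gamma)^{d/2}$. It is $\gamma$-backward on each disc $\{v+y:y\perp v,\ \|y\|\le1\}$.

Every nonzero $x$ has a positive multiple in one of these discs, and that multiple has norm at least $1$. The upper bound follows by homogeneity.

For the lower bound, apply Theorem 3 in dimension $d-1$ with error $4\gamma$ and $\Lambda=2$. Use each bias as the last coordinate of $p$. Let $x=(\xi,1)$ with $\|\xi\|\le1$, and suppose that $x'=(\xi+\delta,1+s)$ is within $\gamma\|x\|\le\sqrt2\gamma$ of $x$. Then $x'=(1+s)(\xi',1)$, where $1+s\in[1/2,2]$ and

$$\|\xi'-\xi\|\le\frac{\|\delta\|+|s|}{1+s}\le4\gamma.$$

A relative $\gamma$-backward coreset therefore tracks the $(d-1)$-dimensional instance. By Theorem 3(a), it contains every neuron. ∎

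The additive guarantee extends to negative weights and to all the activations in Table I. The backward guarantee does not.

**Theorem 8 (No coreset without convexity).** *Let $d\ge2$ and $\gamma\le1/10$. Each of the following holds for arbitrarily large $n$.*

*(a) Some signed combination of $n$ ReLU neurons has no $\gamma$-backward approximation by a real combination of fewer than $n/100$ of them.*

*(b) If $\phi$ is non-decreasing with limits $0$ and $1$ at $-\infty$ and $+\infty$, some weighted set of $n$ neurons has no $\gamma$-backward coreset of size less than $n/100$.*

*Proof.* It suffices to take $d=2$. In both parts, the output varies mainly with $x_2$, while all decision lines are nearly vertical. Let $I_h=\{h\}\times[-\frac12,\frac12]$.

(a) For $k\ge5$, put $\theta=5/k$ and

$$Q(t)=\frac2k\sum_{i=1}^{2k}\Big[\operatorname{ReLU}\big(t-\tfrac{2i-1}{2k}\big)+\operatorname{ReLU}\big(-t-\tfrac{2i-1}{2k}\big)\Big].$$

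For $|t|\le2$, this is the tangent to $t^2$ at the nearest multiple of $1/k$. Hence $0\le t^2-Q(t)\le1/(4k^2)$. The function

$$F(x)=\frac{Q(x_1+\theta x_2)+Q(x_1-\theta x_2)-2Q(x_1)}{2\theta^2}$$

uses $n=12k$ neurons and is within $0.01$ of $x_2^2$ on $[-0.6,0.6]^2$.

For $|h|\le1/2$, a backward approximation is at least $0.15$ at both ends of $I_h$ and at most $0.02$ at its midpoint. It is therefore not affine on $I_h$. Each neuron is affine on $I_h$ for all $h$ outside an interval of length $\theta$. So at least $1/\theta=n/60$ neurons are used.

(b) Let $k\ge40$ and $n=4k+2$. Choose $\tau>0$ with $\phi(-\tau)<1/n$ and $\phi(\tau)>1-1/n$. Put

$$Q(t)=\sum_{i=-k}^k\phi(\tau(t-i)),\qquad F(x)=Q(2kx_1+20x_2)+Q(-2kx_1).$$

Counting the terms with $i\le t-1$ and those with $|t-i|<1$ gives $|Q(t)-t-k|\le3$ for $|t|\le k$. Hence $|F(x)-2k-20x_2|\le6$ when $|x_1|\le0.35$ and $|x_2|\le0.6$. For $|h|\le1/4$, the values of $\tilde F$ at the two ends of $I_h$ thus differ by at least $4$.

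The neurons of the second sum are constant on $I_h$. Those of the first sum are at least $1/2$ at $(1,0)$, where $\tilde F\le\sup F\le n$. Their total coreset weight is therefore at most $2n$. Neuron $i$ of the first sum varies by less than $1/n$ on $I_h$ unless $|2kh-i|<11$. Consequently these intervals, of length $11/k$, must cover $[-1/4,1/4]$ as $i$ ranges over the retained neurons. This gives $|C|\ge k/22\ge n/100$. ∎

### D. From Coreset per Neuron to Coreset per Network

Theorem 5 makes no assumption about how $G$ is computed, so it can be applied once to the output of a deep network. The errors of different layers then do not accumulate.

We use the standard decomposition of each ReLU neuron as a difference $A-B$ of convex functions [22]. In the first hidden layer, $A$ is the output of the neuron and $B=0$. A later neuron with weights $w_q=w_q^+-w_q^-$ and bias $b$ has linear part $A'-B'$, where

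$$A'=b+\sum_q(w_q^+A_q+w_q^-B_q),\qquad B'=\sum_q(w_q^+B_q+w_q^-A_q).$$

After the activation, $A=\max(A',B')$ and $B=B'$.

**Corollary 9 (Coreset per network).** *Let a ReLU network have $k$ linear outputs $A_i'-B_i'$. Let $\gamma\in(0,1]$ and $m=k(c/\gamma)^{(d+1)/2}$. One can delete neurons and edges, and rescale the remaining edges by positive factors, so that:*

- *the $j$-th hidden layer from the top has at most $m^j$ neurons;*
- *for each $x\in\mathbb B$ and each $i$, output $i$ equals $A_i'(x')-B_i'(x'')$ for some $x',x''\in\mathbb B_\gamma(x)$.*

*If all weights above the first layer are non-negative, then $B_i'=0$ and each output has backward error $\gamma$.*

*Proof.* We first replace tangents by values. Let $F$ be convex and piecewise linear. Each $h\in H$ is a convex combination of at most $d+1$ affine pieces of $F$. For each such piece $\ell$, add to $T$ the vertices and the centroid of a full-dimensional simplex on which $F=\ell$.

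Suppose that a convex $G$ equals $F$ at these points. Then $G-\ell$ attains its maximum over the simplex at an interior point, so it vanishes on the simplex. The centroid is thus a local minimum of $G-\ell$, and $G\ge\ell$ everywhere. Hence agreement on a set of at most $M=(c/\gamma)^{(d+1)/2}$ points implies the hypothesis of Theorem 5.

Let $T_i$ be the union of these sets for $A_i'$ and $B_i'$, and let $T^*=\bigcup_iT_i$. Consider a hidden neuron above the first layer. The values of $(A'-b,B')$ on $T^*$ form a combination, with coefficients $|w_q|$, of vectors with at most $4kM$ coordinates. By (F1), we can preserve these values with at most $4kM$ incoming edges and no change of sign. For output $i$, do the same on $T_i$, keeping at most $4M$ edges. Then delete the neurons that no longer reach an output.

The $j$-th hidden layer from the top now has at most $(4kM)^j$ neurons. By induction from the bottom, each remaining hidden neuron has its original values of $(A,B)$ on $T^*$. The two convex parts of output $i$ therefore agree with $A_i'$ and $B_i'$ on $T_i$, and Theorem 5 applies to both. ∎

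### E. From Backward Error to Multiplicative Error

Suppose that $\phi$ is positive and non-decreasing, and that $\log\phi$ is $1$-Lipschitz. For the lower bound we also assume that, for some constant $D$,

$$\phi(t)\le D\min(e^t,e^{t/4})\quad\text{for all }t.\tag{2}$$

Sigmoid and softplus satisfy all these conditions. So does soft-clipping after its argument is rescaled, since it is then an average of shifted sigmoids. The exponential satisfies all but (2). The parameter $R$ below corresponds to the product $\alpha\beta$ of the two norm bounds in [1].

**Theorem 10 (Multiplicative coresets).** *Let $R\ge1$ and $0<\varepsilon\le1/2$. Consider neurons $\phi(a_p^Tx+b_p)$ with $\|a_p\|\le R$.*

*(a) Every weighted set has an $\varepsilon$-multiplicative coreset of size $O_d\big(R^{(d+1)/2}\varepsilon^{-2}\log(R/\varepsilon)\big)$. If $\phi$ is convex, size $(cR/\varepsilon)^{(d+1)/2}$ also suffices.*

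*(b) Under (2), there is a weighted set of $\Omega_d(R^{(d+1)/2})$ neurons such that every $\varepsilon$-multiplicative coreset contains all of them.*

*Proof.* (a) **Bound on the total sensitivity:** Let $s(p)=\max_{x\in\mathbb B}w(p)f_p(x)/F(x)$, attained at $y_p$, and let $t=\sum_ps(p)$. Apply Lemma 4 with $r=1/R$ and $\nu_p=a_p/\|a_p\|$, choosing $\nu_p$ arbitrarily if $a_p=0$.

Let $p\in J$ minimize $F(y_p)$. Every $q\in J$ has $a_q^T(y_q-y_p)\le1$, and so $f_q(y_q)\le e\,f_q(y_p)$. Therefore

$$\sum_{q\in J}s(q)\le e\sum_{q\in J}\frac{w(q)f_q(y_p)}{F(y_p)}\le e,$$

which gives $t\le e\,N(1/R)$.

**Sampling:** Draw $m$ neurons independently with probabilities $s(p)/t$, and give each draw weight $w(p)t/(m\,s(p))$. For fixed $x$, the ratio $\tilde F(x)/F(x)$ is an average of $m$ independent variables in $[0,t]$ with mean $1$. By Chernoff's bound, it lies in $1\pm\varepsilon/4$ except with probability $2e^{-m\varepsilon^2/(48t)}$.

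For a suitable $m=O(td\,\varepsilon^{-2}\log(R/\varepsilon))$, this holds with positive probability throughout an $\varepsilon/(8R)$-net of $\mathbb B$. Both $\log F$ and $\log\tilde F$ are $R$-Lipschitz. The ratio thus lies in $1\pm\varepsilon$ on all of $\mathbb B$.

If $\phi$ is convex, apply Corollary 6 with $\gamma=\varepsilon/(2R)$. Then $\tilde F(x)=F(x')$ is within a factor $e^{\varepsilon/2}$ of $F(x)$.

(b) Use the configuration (1) with $f_p=\phi(\tau\ell_p)$ and $w(q,j)=e^{\tau j/2}$. Fix $p=(q,j)$. For $p'=(q',j')\ne p$, write $\Delta=j-j'$ and $\rho=\|q-q'\|^2$. Applying the first bound in (2) when $\Delta\le0$, and the second when $\Delta>0$, gives

$$\frac{w(p')f_{p'}(x_p)}{w(p)}=e^{-\tau\Delta/2}\phi\big(\tau(\Delta-\rho)\big)\le De^{-\tau(|\Delta|+\rho)/4}.$$

Since $\Gamma$ is $1$-separated, $|\Delta|+\rho\ge1$ and $\sum_{p'}e^{-(|\Delta|+\rho)}=O_d(1)$. We can therefore fix $\tau$, depending only on $d$ and $\phi$, so that

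$$\sum_{p'\ne p}w(p')f_{p'}(x_p)\le\tfrac15\,w(p)f_p(x_p)\quad\text{for every }p.$$

The condition $\tilde F(x_p)\le\frac32F(x_p)$ now forces $u(p)\le\frac95w(p)$ for all $p\in C$. If some $p$ is omitted, then $\tilde F(x_p)\le\frac9{25}F(x_p)<\frac12F(x_p)$, a contradiction.

The norms are at most $5\tau k^2$, so we take $k=\lfloor\sqrt{R/(5\tau)}\rfloor$. If $R<5\tau$, a single neuron proves the claim. ∎

Taking $R=1/(4\gamma)$ in (b) also gives the backward lower bound for softplus in Table I, because a $\gamma$-backward coreset is then $\frac12$-multiplicative.

## IV. Conclusion

The impossibility of multiplicative ReLU coresets disappears when the input may be perturbed in any direction, and the number of neurons needed is then $(\Theta(1)/\gamma)^{d/2}$. The lower bound shows that this improvement over additive error has a worst-case cost exponential in the dimension, for pruning and for retraining alike.

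We have not determined the optimal size when the ratio between weights is bounded, the optimal dependence on $\varepsilon$ in Theorem 10, or whether the widths in Corollary 9 must grow with depth.
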